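# Edge-Private Release of Cascade Probabilities and Influence Scores in Undirected Networks with Weak Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal component of a network is often computed as a proxy for the way information or disease spreads on it. Private algorithms for it are accurate when the spectral gap is large. We show that in undirected networks with weak ties, the spreading process itself can be released under edge differential privacy, with no assumption on the spectrum or the degrees.

Consider the independent cascade model on $n$ vertices, where each protected edge transmits with probability at most $p$, and let $\epsilon\le 1$. We give an $(\epsilon,\delta)$-private sketch that estimates the probability that $S$ reaches $u$, simultaneously for every seed set $S$ of size at most $k$ and every vertex $u$. The error is $\alpha=O(pk\log(n/\delta)/\epsilon)$, and the sketch is built from $O(k\log n/\alpha^2)$ connected-component computations. This error is optimal up to a constant factor when $\alpha\le 1$, $k\le\sqrt n$, $p\gtrsim \log n/n$, and $\delta\le\epsilon/n$ is inverse polynomial in $n$. General-purpose mechanisms lose a factor polynomial in the size of the network.

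For $\alpha\le1$, the same sketch gives all influence scores, and all marginal gains over such seed sets, to within $\alpha$ times the root-mean-square size of the largest outbreak. The restriction to undirected networks is necessary: on directed networks with $n\ge 2p^{-3}$, error $\Omega(\sqrt p)$ is unavoidable already for one seed.

## 1 Introduction

**Background:** Eigenvector centrality is a common way to identify the vertices that matter for a diffusion process. The usual justification is a linearization. Suppose each edge of a connected graph with adjacency matrix $\mathbf A$ transmits with probability $p<1/\lambda_1$. Counting walks bounds the expected outbreak sizes by $(\mathbf I-p\mathbf A)^{-1}\mathbf 1$, and this vector aligns with the principal component as $p$ approaches $1/\lambda_1$.

The quantities of direct interest are nonlinear. In the independent cascade model [2], they are the probability that a set of seeds reaches a given vertex, the expected size of the outbreak started by a vertex, and the gain from adding one more seed.

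**Differential privacy:** Contact networks are sensitive, so we require edge differential privacy (edge-DP) [3]. Khayatian, Vullikanti and Konar [1] release the whole principal component under edge-DP in one shot, with noise adapted to the instance. Their algorithm needs a large spectral gap and may decline to answer.

This raises the question of whether the diffusion quantities behind the eigenvector can be released in the same way. There are two obstacles. First, an edge that always transmits can decide the outcome of a cascade, which led Liu, Rahimian and Yu [6] to replace edge-DP with a different notion. Second, even an edge with small transmission probability $p$ can shift a constant fraction of all the answers at once. Independent noise on each answer must then grow polynomially with $n$.

**Contributions:** We show that the second obstacle disappears in undirected networks, and we determine the cost of the first. Throughout, $\epsilon\le1$ and protected edges transmit with probability at most $p$.

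**(1)** We simulate a cascade, give each connected cluster a random label, and publish the label of every vertex. For any $\alpha\le1$ with $\alpha\gtrsim pk\log(n/\delta)/\epsilon$, repeating this gives an $(\epsilon,\delta)$-private sketch that answers all reach queries with at most $k$ seeds to within $\alpha$ (Theorems 1 and 2). The algorithm always returns an answer.

**(2)** The sketch also gives influence scores and marginal gains with the instance-specific error $\alpha\Lambda$, where $\Lambda$ is the root-mean-square size of the largest cluster. On every network, $\Lambda$ is within a factor $O(\log^2 n/\zeta)$ of the largest influence score, for all but a $\zeta$ fraction of the uniform rescalings of the edge probabilities (Theorem 3).

**(3)** Both error bounds are worst-case optimal up to constants when $k\le\sqrt n$, $p\gtrsim\log n/n$, and $\delta\le\epsilon/n$ is inverse polynomial (Theorem 4). Directed networks with $n\ge2p^{-3}$ require error $\Omega(\sqrt p)$ (Theorem 5).

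Table 1 compares the bounds for single seeds.

| Method | Error |
|---|---|
| Gaussian mechanism [3] | $\tilde O(pn)$ |
| Boosting for low-sensitivity queries [8], exponential time | $\tilde O(p\sqrt m)$ |
| **This paper** | $O(p\log n)$ |
| Lower bound, undirected, $p\gtrsim\log n/n$ | $\Omega(\min\{1,p\log n\})$ |
| Lower bound, directed, $n\ge 2p^{-3}$ | $\Omega(\sqrt p)$ |

*Table 1: Maximum error over all pairwise reach probabilities on a graph with $m$ edges, for $\epsilon=1$ and $\delta=n^{-2}$.*

## 2 Related Work

**Private principal components:** Besides [1], the main approaches are the noisy power method [4] and the perturbation of spectral projectors [5]. Their error bounds depend on the spectral gap and on coherence, and they do not estimate cascade probabilities.

**Private diffusion:** Li, Nguyen and Vullikanti [7] estimate aggregate epidemic metrics, such as the expected outbreak size, under edge-DP. Liu, Rahimian and Yu [6] prove lower bounds for edge-private seeding when edges may transmit with probability one. They then protect entries of observed cascades instead. Our sketch can be viewed as a private counterpart of the influence oracles of Cohen et al. [9].

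**Private query release:** Dwork, Rothblum and Vadhan [8] answer arbitrary low-sensitivity queries, with error growing as the square root of the size of the data. Recent private synthetic graphs preserve all cuts up to a small multiplicative error and an additive error nearly linear in $n$ [10]. That guarantee does not control reach probabilities, which $O(1/p)$ edges can change by a constant.

**Sources of our techniques:** Coloring percolation clusters at random is the divide-and-color model of Häggström [11]. The identity between color correlations and connection probabilities is familiar from the Edwards–Sokal coupling [12].

Our basic privacy argument follows the parity learner of Kasiviswanathan et al. [13], which subsamples linear equations and outputs a random solution. Ghazi et al. [14] state the general principle that subsampling turns a one-sided privacy bound into a two-sided one. In our setting the cascade does the subsampling, so it introduces no bias. One-sided noise is also used in [1]. The proof of Theorem 3 adapts a comparison argument of Vanneuville [15], and the lower bounds use standard packing [3] and reconstruction [16] methods.

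## 3 Preliminaries

**Cascades:** A network $G$ is an undirected multigraph on $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges. Each edge $e$ is *live* independently with probability $p_e$. The connected components of the live graph are called *clusters*, and $C_u$ denotes the cluster of $u$. For $S\subseteq V$ and $u\in V$, define the *reach probability*, the *spread* and the *marginal gain* by

$$
\rho(S,u)=\Pr[C_u\cap S\ne\emptyset],\qquad \sigma(S)=\sum_{u\in V}\rho(S,u),
$$

$$
g(S,u)=\sigma(S\cup\{u\})-\sigma(S)=\mathbb E\big[|C_u|\,\mathbf 1\{C_u\cap S=\emptyset\}\big].
$$

The *influence score* of $u$ is $\sigma(\{u\})=g(\emptyset,u)$. Let $L$ be the size of the largest cluster, and put

$$
\chi(G)=\max_u\sigma(\{u\}),\qquad \Lambda(G)=(\mathbb E L^2)^{1/2}.
$$

Then $1\le\chi\le\Lambda\le n$.

**Differential privacy on networks:** Fix a public number $0<p\le1/2$. Two networks are *neighbors* if one is obtained from the other by adding an edge $e$ with $p_e\le p$. When all edges have probability at most $p$, this is ordinary edge adjacency. Our upper bounds also allow stronger edges to be present, but the stated privacy guarantee concerns the edges with $p_e\le p$.

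**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$ for all neighbors $G,G'$ and all output sets $\mathcal O$.

## 4 Analyzing sensitivity of cascade probabilities

A new edge changes each reach probability by at most $p$, but it can change most of them. Take two disjoint cliques of size $n/2$ with all probabilities equal to $p\gg\log n/n$. An edge between the cliques raises $n^2/4$ pairwise probabilities by about $p$, and raises every influence score by about $pn/2$.

The *local* $\ell_2$ sensitivities of these two vectors are therefore of order $pn$ and $pn^{3/2}$. For $p\ge n^{-1/2}$, independent noise at this scale covers the whole range of the answers. Calibrating it by smooth sensitivity or Propose-Test-Release cannot help.

In a single live graph, however, the change is simple. With probability at least $1-p$ nothing happens, and otherwise at most two clusters merge. This suggests attaching the noise to clusters.

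Give every cluster an independent fair sign, and publish the sign $z_u$ of every vertex. A sign pattern that is constant on clusters has probability $2^{-\#\text{clusters}}$, so a merge at most doubles the probability of any pattern. Adding an edge therefore multiplies each output probability by a factor in $[1-p,1+p]$. At the same time,

$$
\mathbb E[z_uz_v]=\rho(\{v\},u)\quad\text{for all }u,v.
$$

For a numerical example, recall that $M$ mechanisms that are each $(\epsilon_0,0)$-DP are together $(M\epsilon_0^2/2+\epsilon_0\sqrt{2M\ln(1/\delta)},\delta)$-DP [17]. With $p=0.01$, publishing $2500$ signs per vertex is thus $(2.8,10^{-6})$-DP. It estimates each pairwise probability without bias and with standard deviation at most $0.02$, on a network of any size.

## 5 The Cluster Coloring Mechanism

Fair signs are enough for pairs. To handle seed sets we add colors. To estimate cluster sizes we bias the signs, on a scale that each simulation chooses privately.

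**Overview of Algorithm 1:** *Phase I* simulates a cascade. *Phase II* rounds the size of the largest cluster upward, using one-sided noise. *Phase III* labels the clusters. The live graph and its clusters are never published.

> **Algorithm 1: Cluster coloring $(G,k,M)$**
>
> Set $q=2k$. Repeat the following $M$ times independently.
>
> *Phase I.* Draw the live graph. Compute its clusters and the largest cluster size $L$.
>
> *Phase II.* Draw $J\in\{0,1,\dots\}$ with $\Pr[J=j]=\frac78\,8^{-j}$. Set $s=2^{\lceil\log_2L\rceil+J}$, so that $s\ge L$.
>
> *Phase III.* For each cluster $C$, independently draw a uniform color $x_C\in\{1,\dots,q\}$ and an independent sign $z_C\in\{\pm1\}$ with mean $|C|/s$.
>
> **Publish** $s$ and the labels $(x_u,z_u):=(x_{C_u},z_{C_u})$ of all vertices $u$.

We call the output of one repetition a *coloring*, and the $M$ colorings together the *sketch*.

**• Privacy:** The following bound does not depend on the sizes of the merged clusters.

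**Lemma 1.** Let the partition $\Pi'$ of $V$ be obtained from $\Pi$ by merging two parts. Under Phases II and III, every coloring is at most $32k$ times as likely with clusters $\Pi'$ as with clusters $\Pi$.

No such bound holds in the opposite direction. None is needed, because the new edge is dead with probability at least $1-p$.

**Theorem 1.** Algorithm 1 is $(32Mpk,0)$-DP. For $0<\epsilon\le1$ and $0<\delta\le1/2$, it is $(\epsilon,\delta)$-DP whenever

$$
128\,pk\ln(1/\delta)\le\epsilon\qquad\text{and}\qquad 256\,Mp^2k\ln(1/\delta)\le\epsilon^2 .
$$

*Proof.* See Appendix B, which also proves Lemma 1.

The second condition is linear in $k$, whereas the usual composition theorem would make it quadratic. This saving is needed to match the lower bound.

**• Answering queries:** Let $|S|\le k$. In a given coloring, let $D$ be the number of distinct colors on $S$, and set

$$
W=\frac{\mathbf 1\{x_u\ne x_v\text{ for all }v\in S\}}{1-D/q}.
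$$

The denominator corrects for accidental agreement of colors.

**Lemma 2.** We have $\mathbb E[1-W]=\rho(S,u)$ and $\mathbb E[s\,z_uW]=g(S,u)$. The variances of these estimators are at most $2$ and $14\Lambda(G)^2$, respectively.

Given $\alpha\in(0,1]$, let $M_1$ be the least odd integer that is at least $8(k+3)\ln(n+1)$. Let $M_2=\lceil56/\alpha^2\rceil$ and $M=M_1M_2$. Split the sketch into $M_1$ blocks of $M_2$ colorings. Define $\hat\rho(S,u)$ and $\hat g(S,u)$ as the medians of the block averages of $1-W$ and $s\,z_uW$, and put $\hat\sigma(S)=\sum_u\hat\rho(S,u)$.

**Theorem 2 (Main theorem).** There is an absolute constant $c_0$ such that the following holds. Let $k\ge1$, $0<\epsilon\le1$, $0<\delta\le1/2$ and

$$
c_0\,\frac{pk\ln(n/\delta)}{\epsilon}\le\alpha\le1 .
$$

Algorithm 1, with $M=O(k\ln n/\alpha^2)$ as above, is $(\epsilon,\delta)$-DP and runs in expected time $O(M(n+m))$. On every network $G$, with probability at least $1-1/n$, simultaneously for all $|S|\le k$ and all $u\in V$,

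$$
|\hat\rho(S,u)-\rho(S,u)|\le\alpha,\qquad
|\hat\sigma(S)-\sigma(S)|\le\alpha n,\qquad
|\hat g(S,u)-g(S,u)|\le\alpha\Lambda(G).
$$

The same conclusions hold with $\delta=0$ if instead $c_0k\sqrt{p\ln n/\epsilon}\le\alpha\le1$.

*Proof.* See Appendix C, which also proves Lemma 2.

Each value of $\hat\rho$ or $\hat g$ takes $O(kM)$ time to compute. The algorithm does not need to know $\Lambda(G)$.

**• The size of $\Lambda$:** For ranking vertices, the natural unit of error is the largest score $\chi$. The two scales can differ near a phase transition: in the critical Erdős–Rényi model, $\chi\asymp n^{1/3}$ and $\Lambda\asymp n^{2/3}$. The next result shows that a large difference is confined to a small set of transmission rates. For $t\in[0,1]$, let $G_t$ be $G$ with edge probabilities $tp_e$.

**Theorem 3.** Let $G$ be any network.

(a) If $0<\gamma\le1/2$, $t'\le1$ and $0\le t\le(1-\gamma)t'$, then $\Lambda(G_t)\le\chi(G_{t'})\ln(9n)/\gamma$.

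(b) If $0<\zeta\le1/2$, then for all $t\in[0,1]$ outside a set of Lebesgue measure at most $\zeta$,

$$
\Lambda(G_t)\le\frac{e\ln^2(9n)}{\zeta}\,\chi(G_t).
$$

*Proof.* See Appendix D.

For such $t$, suppose that $c_0p\ln(n/\delta)\le\epsilon$. Theorem 2 with $k=1$ then releases all $n$ influence scores of $G_t$ with error $\tilde O(p/(\zeta\epsilon))$ times the largest score.

## 6 Lower Bounds

Both lower bounds hold for simple graphs in which every edge has probability exactly $p$. They apply to algorithms with any running time.

**Theorem 4.** There is an absolute constant $c_1$ such that the following holds. Let $n\ge c_1$, $1\le k\le\sqrt n$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/n$. Let $b$ be an integer with $c_1\ln n/p\le b\le n/2$, and put

$$
\alpha^*=\frac1{128}\min\Big\{1,\frac{pk\ln n}{\epsilon}\Big\}.
$$

No $(\epsilon,\delta)$-DP algorithm achieves any one of the following with probability at least $1/2$ on every network with $\Lambda\le2b$:

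1. estimates $\rho(S,u)$ to within $\alpha^*$ for all $|S|\le k$ and all $u$;
2. estimates $\sigma(S)$ to within $\alpha^*b$ for all $|S|\le k$;
3. estimates $g(S,u)$ to within $\alpha^*b$ for all $|S|\le k$ and all $u$.

*Proof.* See Appendix E.

Suppose in addition that $\delta\ge n^{-O(1)}$, and take $b=\lfloor n/2\rfloor$. Theorems 2 and 4 then show that the optimal error for reach probabilities, and for spreads divided by $n$, is

$$
\Theta\Big(\min\Big\{1,\frac{pk\ln n}{\epsilon}\Big\}\Big).
$$

In particular, the weak-tie condition in Theorem 2 is necessary in this range. Smaller values of $b$ show that the factor $\Lambda$ is needed in the worst case at every admissible scale.

In a directed network, a cascade follows live arcs forward, and neighboring networks differ in one arc.

**Theorem 5.** Let $n\ge2p^{-3}$, $\epsilon\le1$ and $\delta\le1/10$. No $(\epsilon,\delta)$-DP algorithm estimates all pairwise reach probabilities to within $\sqrt p/250$ with probability at least $9/10$ on every directed network.

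*Proof.* See Appendix F.

For example, at $p=n^{-1/4}$, $\epsilon=1$ and $\delta=n^{-2}$, the optimal error is $\Theta(n^{-1/4}\ln n)$ on undirected networks and $\Omega(n^{-1/8})$ on directed ones.

## 7 Applications

Applications (A1)–(A3) post-process the sketch of Theorem 2, so they consume no further privacy budget.

**• (A1) Top influencers:** Sort the vertices by $\hat g(\emptyset,u)$. On the event in Theorem 2, for every $r$, the vertex in position $r$ has a true score within $2\alpha\Lambda$ of the $r$-th largest score. A sketch with $k=1$ suffices, however many vertices are reported.

**• (A2) Seeding and targeting:** The accuracy guarantee is simultaneous, so it covers adaptively chosen queries. Greedy selection using $\hat g$ loses at most $2\alpha\Lambda$ per step. The standard analysis [2] therefore gives a set of spread at least

$$
(1-1/e)\max_{|S|\le k}\sigma(S)-2k\alpha\Lambda .
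$$

An analyst may also choose a target population $T$ after the release. For every $|S|\le k$, the sum $\sum_{u\in T}\hat\rho(S,u)$ estimates the expected number of targets reached to within $\alpha|T|$.

**• (A3) Cohesive subsets:** The *reliability* of a set $S$ is the probability that it lies inside one cluster. It measures how well the set is interconnected, as edge density does in [1].

**Corollary 1.** With probability at least $1-1/n$, the sketch of Theorem 2 gives the reliability of every nonempty set of size at most $k$ to within $\alpha$.

**• (A4) Risk maps:** A variant of Algorithm 1 releases any bounded statistic of a cluster for all vertices at once.

**Corollary 2.** Let $f:2^V\to[0,1]$ be public, and let $\epsilon,\delta,\alpha$ satisfy the displayed condition of Theorem 2 with $k=1$, $0<\epsilon\le1$ and $0<\delta\le1/2$. There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-1/n$, estimates $\mathbb Ef(C_u)$ to within $\alpha$ for all $u$.

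*Proof.* See Appendix G, which also proves Corollary 1.

Taking $f(C)=\mathbf 1\{C\cap T\ne\emptyset\}$ gives every vertex's infection risk from one prescribed source set $T$ of any size. Taking $f(C)=\mathbf 1\{|C|\ge\theta\}$ gives every vertex's probability of starting an outbreak of size at least $\theta$.

## 8 Conclusions

In undirected networks with weak ties, the diffusion quantities that eigenvector centrality approximates can be released directly under edge-DP. Random labels on simulated clusters attain the optimal worst-case error in the range covered by Theorem 4, with no spectral gap.

Three questions remain open. We do not know whether $\Lambda$ can be replaced by $\chi$ at critical transmission rates. Our upper and lower bounds do not match for pure DP. For directed networks we have only a lower bound.

## A Supporting Lemmata

**Fact 1 (Harris [18]).** Decreasing events $\mathcal A,\mathcal B$ of finitely many independent bits satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

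**Fact 2 (Group privacy [3]).** If $\mathcal M$ is $(\epsilon,\delta)$-DP and $G,G'$ are joined by a chain of $d$ neighboring pairs, then $\Pr[\mathcal M(G)\in\mathcal O]\le e^{d\epsilon}(\Pr[\mathcal M(G')\in\mathcal O]+d\delta)$.

**Lemma 3.** Let $P,Q$ be distributions on a countable set with $Q\le\kappa P$ pointwise, where $\kappa\ge6$. Let $P'=(1-p')P+p'Q$ with $0\le p'\le p\le1/2$. Then the $M$-fold products of $P$ and $P'$ satisfy the inequality of Definition 1, in both directions, with parameters $(Mp\kappa,0)$. They also satisfy it with parameters $(\epsilon,\delta)$, where $0<\epsilon\le1$ and $0<\delta\le1/2$, if

$$
4p\kappa\ln(1/\delta)\le\epsilon\qquad\text{and}\qquad 8Mp^2\kappa\ln(1/\delta)\le\epsilon^2 .
$$

*Proof.* The distributions $P$ and $P'$ have the same support. On it, put $Y=P'/P-1=p'(Q/P-1)$. Then

$$
-p\le Y\le p\kappa,\qquad \mathbb E_PY=0,\qquad \mathbb E_PY^2\le p^2\,\mathbb E_P(Q/P)^2\le p^2\kappa .
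$$

Since $-\ln(1-p)\le2p$, we have $|\ln(1+Y)|\le p\kappa$. This proves the first claim.

For the second, let $\lambda=2\ln(1/\delta)/\epsilon\ge1$. The two hypotheses say that $\lambda p\kappa\le1/2$ and $2M\lambda p^2\kappa\le\epsilon/2$.

For $\mu\in\{\lambda+1,-\lambda\}$, the second derivative of $(1+y)^\mu$ is $\lambda(\lambda+1)(1+y)^{\mu-2}$. On $[-p,p\kappa]$ we have

$$
(1+y)^{\lambda-1}\le e^{\lambda p\kappa},\qquad (1+y)^{-\lambda-2}\le(1-p)^{-3\lambda}\le e^{6\lambda p}\le e^{\lambda p\kappa}.
$$

Hence the second derivative is at most $2\lambda^2e^{1/2}\le4\lambda^2$. Taylor's theorem gives $\mathbb E_P(1+Y)^\mu\le1+2\lambda^2p^2\kappa$.

Let $Z=\prod_{i=1}^M(1+Y_i)$ be the likelihood ratio of the products. Then $\mathbb E_{P^M}Z^\mu\le\exp(2M\lambda^2p^2\kappa)\le e^{\lambda\epsilon/2}$. By Markov's inequality,

$$
(P')^M[Z>e^\epsilon]\le e^{-\lambda\epsilon}\,\mathbb E_{P^M}Z^{\lambda+1}\le\delta,\qquad
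P^M[Z<e^{-\epsilon}]\le e^{-\lambda\epsilon}\,\mathbb E_{P^M}Z^{-\lambda}\le\delta .
$$

These two tail bounds give the two directions of the inequality. ∎

## B Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $A$ and $B$ be the merged parts. Fix a coloring with scale $s$ that has positive probability under $\Pi'$. Its labels are constant on the parts of $\Pi'$, and hence on those of $\Pi$.

The largest part sizes satisfy $L\le L'\le2L$, so $\lceil\log_2L'\rceil-\lceil\log_2L\rceil\in\{0,1\}$. If $s$ arises from $J=j$ under $\Pi'$, then it arises from $J=j$ or $J=j+1$ under $\Pi$. The scale is thus at most $8$ times as likely under $\Pi'$.

Given $s$, the parts other than $A$ and $B$ contribute the same factor under both partitions. Let $z$ be the common sign on $A\cup B$, and put $a=|A|/s$ and $a'=|B|/s$. The labels on $A\cup B$ have probability

$$
\frac{1+z(a+a')}{2q}\ \text{ under }\Pi',\qquad
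\frac{(1+za)(1+za')}{(2q)^2}\ \text{ under }\Pi .
$$

Since $(1+za)(1+za')=1+z(a+a')+aa'$, the first is at most $2q$ times the second. The total factor is at most $8\cdot2q=32k$. ∎

*Proof of Theorem 1.* Let $G'=G+e$ with $p_e\le p$. Let $P$ and $P'$ be the laws of one coloring on $G$ and $G'$. Let $Q$ be its law on $G'$ when $e$ is forced to be live. Then $P'=(1-p_e)P+p_eQ$.

For each state of the other edges, a live $e$ either leaves the clusters unchanged or merges two of them. Averaging Lemma 1 over these states gives $Q\le32kP$. Now apply Lemma 3 with $\kappa=32k$. ∎

## C Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Since $D\le k=q/2$, we have $0\le W\le2$. Condition on the live graph $\omega$ and on $s$.

If $C_u$ meets $S$, then $W=0$. Otherwise $x_u$ is uniform and independent of the colors on $S$. Given those colors, it avoids them with probability $1-D/q$. Therefore

$$
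\mathbb E[W\mid\omega,s]=\mathbf 1\{C_u\cap S=\emptyset\},\qquad \mathbb E[W^2\mid\omega,s]\le2 .
$$

This proves the claims about $1-W$.

Given $\omega$ and $s$, the sign $z_u$ is independent of all colors and has mean $|C_u|/s$. Hence $\mathbb E[s\,z_uW]=g(S,u)$. Finally, $s\le2L\cdot2^J$ and $\mathbb E4^J=7/4$, so

$$
\mathbb E(s\,z_uW)^2\le2\,\mathbb Es^2\le14\Lambda^2 .\qquad∎
$$

*Proof of Theorem 2.* Fix one query of type $\rho$ or $g$. By Lemma 2 and Chebyshev's inequality, a block average exceeds the claimed error with probability at most $14/(M_2\alpha^2)\le1/4$. The median fails only if at least half of the blocks fail. By Hoeffding's inequality, this has probability at most $e^{-M_1/8}\le(n+1)^{-k-3}$.

There are at most $2(n+1)^{k+1}$ queries, so the total failure probability is at most $2/(n+1)^2\le1/n$. Summing the bound on $\hat\rho$ over $u$ gives the bound on $\hat\sigma$.

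For privacy, note that $M\le c_2k\ln n/\alpha^2$ for an absolute constant $c_2$. The hypothesis on $\alpha$ gives

$$
128\,pk\ln(1/\delta)\le\frac{128}{c_0}\,\epsilon,\qquad
256\,Mp^2k\ln(1/\delta)\le\frac{256c_2\,p^2k^2\ln^2(n/\delta)}{\alpha^2}\le\frac{256c_2}{c_0^2}\,\epsilon^2 .
$$

So Theorem 1 applies when $c_0$ is large enough. Under the alternative hypothesis, $32Mpk\le32c_2\epsilon/c_0^2\le\epsilon$, which gives pure DP. Each coloring needs one connected-component computation and expected time $O(n+m)$. ∎

## D Proof of Theorem 3

**Part (a).** Work first in $G_{t'}$, and put $h=\gamma/\chi(G_{t'})$. Mark every vertex independently with probability $1-e^{-h}$. For any vertex $y$, the cluster $C_y$ contains a mark with probability at most $h\,\mathbb E|C_y|\le\gamma$. Fix $u$, and let $\mathcal A$ be the event that $C_u$ contains no mark. Then $\Pr[\mathcal A]\ge1-\gamma\ge1/2$.

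Explore $C_u$, starting from $U=\{u\}$. At each step, test the first untested edge with exactly one endpoint in $U$. If it is live, add its other endpoint to $U$. The history $H$ records the states of the tested edges, but not the marks.

Suppose the next edge is $e$, with endpoint $y\notin U$. Call an edge *free* if it is untested and different from $e$. Let $\mathcal A_U$ be the event that no marked vertex lies in $U$ or is joined to $U$ by live free edges. Define $\mathcal A_y$ in the same way for the set $\{y\}$.

Given $H$, the event $\mathcal A$ equals $\mathcal A_U$ if $e$ is dead, and $\mathcal A_U\cap\mathcal A_y$ if $e$ is live. Both $\mathcal A_U$ and $\mathcal A_y$ are decreasing in the free edges and the marks, and $\Pr[\mathcal A_y]\ge1-\gamma$. Since $\Pr[\mathcal A\mid H]\le\Pr[\mathcal A_U]$, Fact 1 gives

$$
\Pr[e\text{ live}\mid H,\mathcal A]
=\frac{t'p_e\Pr[\mathcal A_U\cap\mathcal A_y]}{\Pr[\mathcal A\mid H]}
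\ge(1-\gamma)t'p_e\ge tp_e .
$$

Now take independent uniform variables $\xi_e\in[0,1]$. Generate the exploration conditioned on $\mathcal A$ by declaring a tested edge live when $\xi_e\le\Pr[e\text{ live}\mid H,\mathcal A]$. Every edge leaving the final set $U$ was tested and found dead, so it has $\xi_e>tp_e$.

The edges with $\xi_e\le tp_e$ form a live graph of $G_t$, and in that graph the cluster of $u$ lies inside $U$. Hence, for $r\ge0$,

$$
\Pr_{G_t}[|C_u|\ge r]\le\Pr_{G_{t'}}[|C_u|\ge r\mid\mathcal A]\le2e^{-hr}.
$$

A union bound gives $\Pr_{G_t}[L\ge r]\le2ne^{-hr}$. So $hL$ is stochastically dominated by $\ln(2n)$ plus a standard exponential variable. Therefore $h\Lambda(G_t)\le\ln(2n)+\sqrt2\le\ln(9n)$.

**Part (b).** The function $F(t)=\ln\chi(G_t)$ is nondecreasing, with values in $[0,\ln n]$. Put $\gamma=\zeta/(1+\ln n)$. Then

$$
\int_0^{1-\gamma}\big(F(t+\gamma)-F(t)\big)\,dt=\int_{1-\gamma}^1F-\int_0^\gamma F\le\gamma\ln n .
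$$

Outside a set of measure at most $\gamma+\gamma\ln n=\zeta$, we thus have $t+\gamma\le1$ and $\chi(G_{t+\gamma})\le e\,\chi(G_t)$. Since $t\le(1-\gamma)(t+\gamma)$, part (a) applies with $t'=t+\gamma$ and gives the claim. ∎

## E Proof of Theorem 4

**Parameters.** Put

$$
k'=\min\{k,\lfloor1/p\rfloor\},\qquad
d=\min\Big\{\Big\lfloor\frac{\ln n}{4\epsilon}\Big\rfloor,\Big\lfloor\frac1{pk'}\Big\rfloor\Big\},\qquad
\eta=pk'd\le1 .
$$

For large $c_1$ we have $1\le k',d\le b$. If $k'<k$, or if $d=\lfloor1/(pk')\rfloor$, then $\eta\ge1/2$. Otherwise $\eta\ge pk\ln n/(8\epsilon)$. In every case $\alpha^*\le\eta/16$.

**Networks.** Take a clique $\mathcal K$ on $b$ vertices. Outside it, take $k'$ disjoint groups, each with $N=\lfloor n/(2k')\rfloor\ge\sqrt n/4$ vertices. A vector $w\in[N]^{k'}$ selects one vertex from each group, and we call the selected set $S_w$. The network $G_w$ consists of $\mathcal K$ and of edges from each vertex of $S_w$ to $d$ fixed vertices of $\mathcal K$. All other vertices are isolated. Thus $\Lambda(G_w)\le b+k'\le2b$.

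The live edges inside $\mathcal K$ fail to connect it with probability at most

$$
\sum_{1\le j\le b/2}b^je^{-pjb/2}\le1/n .
$$

Let $a(w,w')$ be the number of coordinates in which $w$ and $w'$ agree. In $G_w$, some edge at $S_{w'}$ is live with probability

$$
\pi(w')=1-(1-p)^{d\,a(w,w')}.
$$

When $\mathcal K$ is connected, such an edge makes $S_{w'}$ reach all of $\mathcal K$, and without one it reaches none of $\mathcal K$. The only other vertices involved are the at most $2k'$ vertices of $S_w\cup S_{w'}$. So, for a fixed $u\in\mathcal K$, each of

$$
\rho(S_{w'},u),\qquad \sigma(S_{w'})/b,\qquad 1-g(S_{w'},u)/b
$$

differs from $\pi(w')$ by at most

$$
\frac{2k'}{b}+\frac1n\le\frac{3k'}b=\frac{3\eta}{pdb}\le\frac{\eta}{16}.
$$

**Decoding.** Success at any of the three tasks therefore gives estimates of all $\pi(w')$ to within $\eta/8$. Let $\hat w$ maximize the estimate. Since $\pi(w)\ge1-e^{-\eta}\ge\eta/2$, success implies $\pi(\hat w)\ge\eta/4$. Also $\pi(\hat w)\le\eta\,a(w,\hat w)/k'$, so $a(w,\hat w)\ge k'/4$. If success has probability at least $1/2$ on every $G_w$, then $\mathbb E\,a(w,\hat w)\ge k'/8$.

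**Privacy.** Let $w$ be uniform, and fix a coordinate $i$. Deleting the $d$ edges at group $i$ gives a network that does not depend on $w_i$. On that network, $\hat w_i=w_i$ has probability $1/N$. By Fact 2, on $G_w$,

$$
\Pr[\hat w_i=w_i]\le e^{d\epsilon}\Big(\frac1N+d\delta\Big)\le n^{1/4}\Big(\frac4{\sqrt n}+\frac{\ln n}{4n}\Big)<\frac18
$$

for large $n$. Summing over $i$ gives a contradiction. ∎

## F Proof of Theorem 5

Let $N$ be the largest power of two that is at most $1/p$. Let $\mathbf H$ be an $N\times N$ Hadamard matrix whose first row is all ones.

Take sources $u_1,\dots,u_N$, relays $v_1,\dots,v_N$, a target $v_0$, and disjoint sets $I_1,\dots,I_N$ of $\lceil p^{-2}\rceil$ further vertices each. This uses at most $2p^{-3}$ vertices. Every vertex of $I_i$ has an arc to $v_i$. The source $u_j$ has arcs to all of $I_i$ when $H_{ji}=1$. A secret vector $w\in\{0,1\}^N$ specifies which of the arcs $v_i\to v_0$ are present.

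If $H_{ji}=1$, then $u_j$ reaches $v_i$ with probability $r=1-(1-p^2)^{\lceil p^{-2}\rceil}\ge1/2$. Routes through different relays are arc-disjoint. Hence

$$
\rho(\{u_j\},v_0)=1-(1-rp)^{y_j},\qquad y_j=\sum_{i:H_{ji}=1}w_i .
$$

On $[0,N]$, the function $y\mapsto1-(1-rp)^y$ has derivative at least $rp(1-p)^{1/p}\ge p/8$. An error of $\sqrt p/250$ in the probabilities therefore determines each $y_j$ to within $8/(250\sqrt p)\le\sqrt N/20$.

Since $(\mathbf Hw)_j=2y_j-y_1$, we obtain every entry of $\mathbf Hw$ to within $3\sqrt N/20$. The matrix $\mathbf H/\sqrt N$ is orthogonal, so inverting gives $\tilde w$ with $\|\tilde w-w\|_2^2\le9N/400$. Rounding $\tilde w$ makes at most $0.09N$ errors. With success probability $9/10$, the expected fraction of wrong bits is at most $0.19$.

Now let $w$ be uniform. Fix $i$ and the other bits, and let $e_0$ and $e_1$ be the probabilities of decoding bit $i$ wrongly when $w_i=0$ and $w_i=1$. Privacy gives $1-e_1\le e^\epsilon e_0+\delta$ and $1-e_0\le e^\epsilon e_1+\delta$. Adding these inequalities,

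$$
\frac{e_0+e_1}2\ge\frac{1-\delta}{1+e^\epsilon}>0.24,
$$

which is a contradiction. ∎

## G Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $1\le j\le k$, put $\psi(j)=(-1)^{j-1}/\binom{q-1}{j-1}$. Then $|\psi|\le1$, $\psi(1)=1$, and

$$
\frac jq\,\psi(j)+\Big(1-\frac jq\Big)\psi(j+1)=0\qquad(1\le j<k).
$$

Let $D$ be the number of colors on $S$. If $S$ lies in one cluster, then $\psi(D)=1$. Otherwise, condition on the colors of all but one of the clusters that meet $S$. The identity above shows that $\psi(D)$ has conditional mean zero.

So $\psi(D)$ is an unbiased estimator of the reliability, with variance at most $1$. The median argument of Appendix C completes the proof. ∎

*Proof of Corollary 2.* In each repetition, draw the live graph and give each cluster $C$ an independent sign with mean $f(C)/2$. Publish only the signs of the vertices.

A plus sign has probability in $[1/2,3/4]$, and a minus sign has probability in $[1/4,1/2]$. A merge therefore multiplies the probability of any output by at most

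$$
\max\Big\{\frac{3/4}{(1/2)^2},\frac{1/2}{(1/4)^2}\Big\}=8 .
$$

Thus the proof of Theorem 1 applies with $k=1$. The estimator $2z_u$ has mean $\mathbb Ef(C_u)$ and variance at most $4$, so the argument of Appendix C gives the stated accuracy. ∎
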